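# Short Proof of the Hot Start Theorem for the Primal-Dual Nonlinear Rescaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the hot start theorem of Polyak and Griva. Under the standard second-order optimality conditions and for a large enough scaling parameter $k$, one primal-dual nonlinear rescaling (PDNR) step taken near the solution reduces the error by a prescribed factor $0<\gamma<1$. The proof uses only the Taylor formula and the nonsingularity of the Karush-Kuhn-Tucker Jacobian. It requires $C^2$ data, but neither Lipschitz Hessians nor convexity. The neighborhood obtained has radius of order $1/k$, and an example shows that this order cannot be improved in general. For convex problems with a nonempty bounded solution set and a Slater point, we also derive the $\mathcal{O}(1/k)$ bounds for the associated path-following method from one chain of inequalities.

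**Key Words.** Nonlinear rescaling, primal-dual methods, Newton method, hot start, linear convergence.

## 1. Introduction

A nonlinear rescaling (NR) method alternates an unconstrained minimization with an update of the Lagrange multipliers, while the scaling parameter $k$ may stay fixed. Its cost depends on the number of Newton steps per update. Polyak (Ref. 1) predicted that this number becomes small near a nondegenerate solution and called the phenomenon the hot start. For the primal-dual NR (PDNR) method, Polyak and Griva (Ref. 2, Theorem 7.3) proved that a single Newton step eventually reduces the error by any prescribed factor, provided that $k$ is large.

Their proof draws on four auxiliary results:

- (i) an error bound for the NR method with exact minimization (Ref. 2, Theorem 7.1);
- (ii) its analog for inexact minimization (Ref. 2, Theorem 7.2);
- (iii) the identification of the primal direction with a Newton direction for that minimization (Ref. 2, Lemma 4.1);
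- (iv) the quadratic convergence of the Newton method.

For (i)–(iii), the reader is sent to other papers. The proof then splits into two cases according to a stopping test, treats the active and passive constraints separately, and compares two multiplier updates.

The closest later results let the scaling parameter grow and obtain 1.5-superlinear (Ref. 3) or quadratic (Ref. 4) convergence. The observation that the PDNR step resembles a Newton step for the Lagrange system of the active constraints belongs to this line of work (Ref. 4; Ref. 2, Sections 8 and 10). Taking one Newton step per multiplier update, and viewing the result as a perturbed Newton method for the optimality conditions, is also a familiar idea for the quadratic augmented Lagrangian (Refs. 5–7). More recently, Laude (Ref. 8) bounded the number of Newton steps per update in Bregman proximal multiplier methods under generalized self-concordance assumptions.

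We take the perturbed Newton viewpoint from Refs. 4–7 and add one device. We multiply the $i$th dual equation of the step by
$$w_i=c_i(x^*)+\frac{1}{k|\psi''(0)|},$$
where $c_i$ is the constraint, $x^*$ is the solution, and $\psi$ is the constraint transformation. The step then becomes a linear system for the new error. Its matrix is close to the Karush-Kuhn-Tucker (KKT) Jacobian, and its right-hand side is a small fraction of the old error. One calculation covers both active and passive constraints. It needs none of (i)–(iv), no auxiliary iterate, and no merit function. This proof is the main contribution of the paper.

The second contribution concerns the order of the quantifiers. The statement in Ref. 2 names the radius $\varepsilon$ of the neighborhood before $k$, whereas the proof there fixes $k$ first and then takes $\varepsilon$ small. We show that the version with one $\varepsilon$ for all large $k$ is false. We prove the theorem with $\varepsilon$ proportional to $1/k$, which is the best possible order.

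The third contribution is a short proof of the global estimates for the path-following method for convex problems (Ref. 2, Theorem 5.1).

Sections 2–4 contain the assumptions and define the step. Section 5 treats the path-following method and is not used afterward. Section 6 contains the hot start theorem and the example, and Section 7 adds final comments.

## 2. Problem and Basic Assumptions

We consider the problem
$$\min\{f(x)\mid c_i(x)\ge 0,\ i=1,\dots,m\},\qquad x\in\mathbb{R}^n,$$
with Lagrangian and dual function
$$L(x,\lambda)=f(x)-\sum_{i=1}^m\lambda_ic_i(x),\qquad d(\lambda)=\inf_x L(x,\lambda).$$
The matrix $\nabla c(x)$ has rows $\nabla c_i(x)^T$, and $\|\cdot\|$ is the maximum norm. Throughout, $z^*=(x^*,\lambda^*)$ is a KKT pair:
$$\nabla_xL(x^*,\lambda^*)=0,\quad c_i(x^*)\ge0,\quad \lambda_i^*\ge0,\quad \lambda_i^*c_i(x^*)=0. \tag{1}$$
The active set is $I^*=\{i: c_i(x^*)=0\}$.

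For the hot start theorem, we assume that $f$ and all $c_i$ are $C^2$ near $x^*$, and we put $H=\nabla^2_{xx}L(x^*,\lambda^*)$. The standard second-order optimality conditions are the following:

- (S1) the gradients $\nabla c_i(x^*)$, $i\in I^*$, are linearly independent;
- (S2) $\lambda_i^*>0$ for $i\in I^*$;
- (S3) $u^THu>0$ whenever $u\ne0$ and $\nabla c_i(x^*)^Tu=0$ for all $i\in I^*$.

They enter only through the next lemma, which is classical (Ref. 9).

**Lemma 2.1.** Under (S1)–(S3), the KKT Jacobian
$$J=\begin{bmatrix}H&-\nabla c(x^*)^T\\ \operatorname{diag}(\lambda_i^*)\,\nabla c(x^*)&\operatorname{diag}(c_i(x^*))\end{bmatrix}$$
is nonsingular.

**Proof.** Let $J(u,v)=0$. By (1) and (S2), the lower rows give $\nabla c_i(x^*)^Tu=0$ for $i\in I^*$ and $v_i=0$ for $i\notin I^*$. The upper rows then give $u^THu=v^T\nabla c(x^*)u=0$, so $u=0$ by (S3). Hence $\nabla c(x^*)^Tv=0$, and $v=0$ by (S1). □

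## 3. Constraint Transformations and the NR Method

Let $-\infty\le t_0<0$. As in Ref. 2, the class $\Psi$ consists of the $C^2$ functions $\psi:(t_0,\infty)\to\mathbb{R}$ such that, for some $a,b_1,b_2>0$:

- (P1) $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$, and $\psi''<0$;
- (P2) $\psi(t)\le-at^2$ for $t\le0$;
- (P3) $\psi'(t)\le b_1/t$ and $-\psi''(t)\le b_2/t^2$ for $t>0$.

Examples are $1-e^{-t}$, $\log(1+t)$, and $t/(1+t)$. Ref. 2 writes the domain as $(t_0,t_1)$. We take $t_1=\infty$, as in all the examples there, since otherwise $\psi(kc_i(x^*))$ is undefined for a passive constraint and large $k$.

Given $\lambda>0$ and $k>0$, the NR method finds a minimizer $\hat x$ of
$$\mathcal{L}(x,\lambda,k)=f(x)-k^{-1}\sum_{i=1}^m\lambda_i\psi(kc_i(x))$$
and updates the multipliers, so that the new pair solves the primal-dual system
$$\nabla_xL(\hat x,\hat\lambda)=0,\qquad \hat\lambda_i=\lambda_i\psi'(kc_i(\hat x)),\quad i=1,\dots,m. \tag{2}$$

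## 4. Newton Step for the Primal-Dual System

Given $z=(x,\lambda)$, we put
$$t_i=kc_i(x),\qquad \bar\lambda_i=\lambda_i\psi'(t_i).$$
The PDNR step linearizes (2) at $(x,\bar\lambda)$. Thus, the new pair $z^+=(x^+,\lambda^+)$ solves the linear system
$$\nabla^2_{xx}L(x,\bar\lambda)(x^+-x)+\nabla_xL(x,\lambda^+)=0, \tag{3}$$
$$\lambda_i^+=\lambda_i\big[\psi'(t_i)+k\psi''(t_i)\nabla c_i(x)^T(x^+-x)\big],\quad i=1,\dots,m. \tag{4}$$
With $\Delta x=x^+-x$ and $\Delta\lambda=\lambda^+-\bar\lambda$, these are equations (15)–(16) of Ref. 2. Eliminating $\Delta\lambda$ gives the form (18)–(22) used there. We call the step well defined if all $t_i>t_0$ and (3)–(4) has a unique solution.

## 5. Path-Following Method

In this section only, $f$ and all $-c_i$ are convex and differentiable on $\mathbb{R}^n$, the solution set is nonempty and bounded, and the Slater condition holds. Then a KKT pair exists and $d(\lambda^*)=f(x^*)$. Conditions (S1)–(S3) are not assumed.

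The path-following method computes a minimizer $x(k)$ of $P(x,k)=\mathcal{L}(x,(1,\dots,1),k)$ and sets $\lambda_i(k)=\psi'(kc_i(x(k)))$. The proof below combines (P2) with the classical duality gap calculation for barrier methods (Ref. 9).

**Theorem 5.1.** Under the assumptions of this section, let $\psi\in\Psi$. There is a constant $B$ such that, for every $k>0$ and every minimizer $x(k)$, each of the quantities
$$\max_i\{0,-c_i(x(k))\},\quad |f(x(k))-f(x^*)|,\quad |d(\lambda(k))-d(\lambda^*)|,\quad |f(x(k))-d(\lambda(k))|$$
is at most $B/k$.

**Proof.** Put $t_i=kc_i(x(k))$, $T=\max_i\{0,-t_i\}$, and $\ell=\sum_i\lambda_i^*$. We claim that
$$-\ell T\le k[f(x(k))-f(x^*)]\le k[f(x(k))-d(\lambda(k))]=\sum_{i=1}^m t_i\psi'(t_i)\le mb_1-aT^2. \tag{5}$$
The first inequality follows from $f(x^*)\le L(x(k),\lambda^*)$, and the second is weak duality. The equality holds because $x(k)$ is a stationary point, hence a minimizer, of the convex function $L(\cdot,\lambda(k))$. For the last inequality, every term of the sum is at most $b_1$ by (P1) and (P3). If $T>0$, one term equals $-T\psi'(-T)$, which is at most $\psi(-T)\le-aT^2$ by concavity and (P2).

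The two ends of (5) give $T\le \ell/a+\sqrt{mb_1/a}$. So all members of (5) are bounded independently of $k$. Since $d(\lambda^*)=f(x^*)$, the four bounds follow. □

**Remark 5.1.** A minimizer $x(k)$ exists if $\psi(t)\to-\infty$ as $t\downarrow t_0$, as in the three examples. Indeed, $P(\cdot,k)$, extended by $+\infty$, is then closed and convex, and it is finite at $x^*$. Along any ray from $x^*$, each $\psi(kc_i)$ grows at most logarithmically, by (P3) and the concavity of $c_i$. If the ray is feasible, then $f$ grows at least linearly, because the solution set is bounded. Otherwise, some $-\psi(kc_i)$ grows at least quadratically by (P2), while $f$ has an affine minorant. Thus, $P(\cdot,k)\to\infty$ along every such ray, and its level set through $x^*$ is compact.

## 6. Rate of Convergence of the PDNR Method

The following theorem establishes the hot start.

**Theorem 6.1.** Let $f$ and all $c_i$ be $C^2$ near $x^*$, let (S1)–(S3) hold, and let $\psi\in\Psi$. There is a constant $C>0$ with the following property. For every $0<\gamma<1$, there is $\eta>0$ such that, whenever
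$$k\ge k_\gamma=C/\gamma\qquad\text{and}\qquad \|z-z^*\|\le\varepsilon\le\eta/k,$$
the PDNR step from $z$ is well defined and
$$\max\{\|x^+-x^*\|,\|\lambda^+-\lambda^*\|\}\le\gamma\|z-z^*\|\le\gamma\varepsilon. \tag{6}$$

**Proof.** Let $k\ge1$ and $\delta=\|z-z^*\|$. The symbols $\mathcal{O}$ and $o$ refer to $k\delta\to0$ and are uniform in $k$ and $z$. Note that $\delta\le k\delta$. Put
$$e=x-x^*,\quad u=x^+-x^*,\quad v=\lambda^+-\lambda^*,\quad t_i^*=kc_i(x^*)\ge0,\quad \kappa=-\psi''(0)>0.$$
Since $x^+-x=u-e$, the system (3)–(4) in the unknowns $(u,v)$ reads
$$\nabla^2_{xx}L(x,\bar\lambda)u-\nabla c(x)^Tv=\nabla^2_{xx}L(x,\bar\lambda)e-\nabla_xL(x,\lambda^*), \tag{7}$$
$$-k\lambda_i\psi''(t_i)\nabla c_i(x)^Tu+v_i=\lambda_i\big[\psi'(t_i)-k\psi''(t_i)\nabla c_i(x)^Te\big]-\lambda_i^*. \tag{8}$$

First, we expand the right-hand sides. By (P1), $0<\psi'(t_i^*)\le1$. By (1), $\lambda_i^*t_i^*=0$, so
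$$\lambda_i^*\psi'(t_i^*)=\lambda_i^*,\qquad \lambda_i^*\psi''(t_i^*)=-\kappa\lambda_i^*. \tag{9}$$
Also,
$$t_i-t_i^*=k\nabla c_i(x)^Te+o(k\delta)=\mathcal{O}(k\delta).$$
Hence, for small $k\delta$, all $t_i$ lie in a fixed half-line $[\tau,\infty)$ with $t_0<\tau<0$. There, $\psi''$ is bounded and uniformly continuous, because it tends to zero at infinity by (P3). The Taylor formula for $\psi'$ at $t_i$ therefore gives
$$\psi'(t_i)-k\psi''(t_i)\nabla c_i(x)^Te=\psi'(t_i^*)+o(k\delta). \tag{10}$$
By (9) and (10), the right-hand side of (8) equals
$$\psi'(t_i^*)(\lambda_i-\lambda_i^*)+k\lambda_i\,o(\delta). \tag{11}$$
The same two relations give $\bar\lambda=\lambda^*+o(1)$, so $\nabla^2_{xx}L(x,\bar\lambda)=H+o(1)$. Since $\nabla_xL(x,\lambda^*)=He+o(\delta)$, the right-hand side of (7) is $o(\delta)$.

Now, we multiply (8) by $w_i=c_i(x^*)+1/(\kappa k)>0$. From (1) and (P3), respectively,
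$$kw_i\lambda_i=\lambda_i/\kappa+kc_i(x^*)(\lambda_i-\lambda_i^*)=\lambda_i^*/\kappa+o(1), \tag{12}$$
$$0<w_i\psi'(t_i^*)=k^{-1}(t_i^*+1/\kappa)\psi'(t_i^*)\le(b_1+1/\kappa)/k. \tag{13}$$
By (9), (12), and $\psi''(t_i)=\psi''(t_i^*)+o(1)$, the coefficient of $u$ becomes $\lambda_i^*\nabla c_i(x^*)^T+o(1)$. The coefficient of $v_i$ becomes $c_i(x^*)+\mathcal{O}(1/k)$. By (11)–(13), the right-hand side becomes $\mathcal{O}(\delta/k)+o(\delta)$. Thus, the PDNR step is equivalent to the linear system
$$\big[J+\mathcal{O}(1/k)+o(1)\big](z^+-z^*)=\mathcal{O}(\delta/k)+o(\delta). \tag{14}$$

By Lemma 2.1, there is $k_0\ge1$ such that, for $k\ge k_0$ and small $k\delta$, the matrix in (14) has an inverse of norm at most $2\|J^{-1}\|$. The step is then well defined and, for a constant $C_0$,
$$\|z^+-z^*\|\le\big(C_0/k+o(1)\big)\delta. \tag{15}$$
Take $C=\max\{k_0,2C_0\}$. Choose $\eta$ so small that, for $k\delta\le\eta$, (15) holds with its $o(1)$ term at most $\gamma/2$. This gives (6). □

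By (6), the new point again satisfies the hypothesis. So, for a fixed $k\ge k_\gamma$, the PDNR sequence started within distance $\eta/k$ of $z^*$ converges Q-linearly with ratio at most $\gamma$.

No sign condition on $\lambda$ was used. For fixed $k$, the bracket in (4) tends to $\psi'(t_i^*)>0$ as $z\to z^*$. Therefore, positive multipliers stay positive in a possibly smaller ball.

Theorem 6.1 gives one radius, $\eta/K$, for any bounded range $k_\gamma\le k\le K$. The next proposition shows that, in general, no radius serves all large $k$ and that the order $1/k$ is sharp.

**Proposition 6.1.** Let $\psi\in\Psi$ and consider the problem
$$\min\{x_1+x_2^2\mid x_1\ge0\},\qquad x^*=(0,0),\quad\lambda^*=1.$$
If $k>0$ and $k\varepsilon\ge b_1+2b_2$, then the PDNR step from $x=(\varepsilon,0)$, $\lambda=1$ satisfies
$$\|z^+-z^*\|\ge\varepsilon=\|z-z^*\|.$$

**Proof.** Equation (3) gives $\lambda^+=1$ and $x_2^+=0$. With $t=k\varepsilon$, equation (4) and (P3) give
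$$\varepsilon-x_1^+=\frac{1-\psi'(t)}{-k\psi''(t)}\ge\frac{(1-b_1/t)\,t^2}{kb_2}=\frac{t-b_1}{b_2}\,\varepsilon\ge2\varepsilon.$$
Hence, $x_1^+\le-\varepsilon$. □

This problem is convex, has a unique solution, a Slater point, and constant Hessians, and satisfies (S1)–(S3). It therefore meets all the hypotheses of Ref. 2.

## 7. Concluding Remarks

The bound (15) separates two sources of error. The term $C_0/k$ comes from using $\lambda$ in place of $\lambda^*$ in (2), and it determines the ratio. The term $o(1)$ comes from the linearization. It is controlled by $k\delta$, and it determines the radius.

Lipschitz conditions serve only to quantify the second term. Suppose that the Hessians of $f$ and all $c_i$ are Lipschitz near $x^*$ and that $\psi''$ is Lipschitz on $[\tau,\infty)$. Then every $o(q)$ in the proof of Theorem 6.1 is $\mathcal{O}(k\delta\,q)$, and (15) becomes
$$\|z^+-z^*\|=\mathcal{O}(\delta/k+k\delta^2).$$
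For $k$ of order $\delta^{-1/2}$, the step (3)–(4) thus has error $\mathcal{O}(\delta^{3/2})$. This is the exponent that Griva and Polyak obtained with a dynamic scaling parameter update (Ref. 3).

## References

1. Polyak, R., *Modified Barrier Functions (Theory and Methods)*, Mathematical Programming, Vol. 54, pp. 177–222, 1992.
2. Polyak, R., and Griva, I., *Primal-Dual Nonlinear Rescaling Method for Convex Optimization*, Journal of Optimization Theory and Applications, Vol. 122, pp. 111–156, 2004.
3. Griva, I., and Polyak, R., *Primal-Dual Nonlinear Rescaling Method with Dynamic Scaling Parameter Update*, Mathematical Programming, Vol. 106, pp. 237–259, 2006.
4. Polyak, R., *Primal-Dual Exterior Point Method for Convex Optimization*, Optimization Methods and Software, Vol. 23, pp. 141–160, 2008.
5. Tapia, R. A., *Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 22, pp. 135–194, 1977.
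6. Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, NY, 1982.
7. Izmailov, A. F., and Solodov, M. V., *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, Switzerland, 2014.
8. Laude, E., *All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization*, Preprint arXiv:2602.15710, 2026.
9. Fiacco, A. V., and McCormick, G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, SIAM, Philadelphia, Pennsylvania, 1990.
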